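\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\def\R{\mathbb R}
\def\LS{\mathcal L^0}
\def\HH{\mathcal H}
\def\PP{\mathcal P}
\def\bigO{\mathcal O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Worst-case complexity of a derivative-free line search method for bound-constrained problems without a gradient bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
The $\bigO(\epsilon^{-2})$ complexity bounds of Brilli, Cristofari, Liuzzi and Lucidi for derivative-free line search on a box assume that the gradient is bounded on a level set. We study their method when the objective is only assumed to be bounded below and to have a Lipschitz continuous gradient. The criticality measure still tends to zero. However, the number of iterations needed to bring it below $\epsilon$ now depends on how many of the $n$ variables have a finite bound. If there are $m$ of them, it is $\bigO(n\epsilon^{-2})$ for $m=0$, $\bigO(n\epsilon^{-4})$ for $m=1$, and $\bigO(n\epsilon^{-2})\exp(\bigO(\sqrt m/\epsilon))$ in general. We construct problems that require $\Omega(n\epsilon^{-4})$ iterations for $m=1$, $n\ge4$, and $\exp(\Omega(\sqrt m/\epsilon))$ iterations for $2\le m\le n-2$. Already for $m=1$, the total number of iterations with criticality at least $\epsilon$ can grow arbitrarily fast as $\epsilon\to0$. These lower bounds hold for small $\epsilon$, equal initial stepsizes, and a Lipschitz constant large enough relative to the parameters of the method. Finally, coordinate direct search has no polynomial bound even for $m=1$, while testing nearby bounds restores the order $n\epsilon^{-2}$ for the line search method for every $m$.

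\bigskip
\noindent\textbf{MSC subject classifications.} 90C56. 90C60. 90C26.

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{subject to}\quad l_i\le x_i\le u_i,\quad i=1,\dots,n,
\end{equation}
where $-\infty\le l_i<u_i\le+\infty$ and only the values of $f$ at feasible points are available. We call a variable \emph{bounded} if at least one of its bounds is finite, and we let $m$ be the number of bounded variables.

For $m=0$, direct-search methods~\cite{vicente} and derivative-free line search methods~\cite{bkll} reach an $\epsilon$-stationary point in $\bigO(\epsilon^{-2})$ iterations whenever $f$ is bounded below and has a Lipschitz continuous gradient. The same two hypotheses suffice for the projected gradient method, whatever the bounds. By contrast, the analysis of constrained direct search in~\cite{grvz,klt03,klt06} also uses a bound on $\|\nabla f\|$.

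Brilli, Cristofari, Liuzzi and Lucidi~\cite{bcll} analyzed a line search method for~\eqref{prob} under all three hypotheses. They showed that a criticality measure $\chi(x_k)$ tends to zero. They gave a bound of $\bigO(n\epsilon^{-2})$ on the first index with $\chi(x_k)<\epsilon$, and one of $\bigO(n^2\epsilon^{-2})$ on the total number of indices with $\chi(x_k)\ge\epsilon$. They also used the extrapolation phase of the line search to identify active bounds. The gradient bound serves only to control variables that are close to a bound without being on it. Since extrapolation pushes such variables onto the bound, one may expect this method not to need it.

Bounds of the same kind have since been obtained for noisy~\cite{dll} and multiobjective~\cite{ll} problems; see~\cite{survey} for a survey of the area. The recent lower bounds in~\cite{peng,xia} apply to whole classes of zeroth-order algorithms and are polynomial in $1/\epsilon$. We know of no earlier result that decides whether the gradient bound in~\cite{bcll} or~\cite{grvz} can be removed.

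Here we remove it from~\cite{bcll} and determine what is left. The contributions are the following.
\begin{itemize}
\item We prove that $\chi(x_k)\to0$ still holds and that $\sum_k\chi(x_k)/(k+1)<\infty$. An iterate with $\chi(x_k)<\epsilon$ is found within $\bigO(n\epsilon^{-2})\exp(\bigO(\sqrt m/\epsilon))$ iterations. For $m=1$, extrapolation reduces this to $\bigO(n\epsilon^{-4})$ (Theorems~\ref{th:conv}--\ref{th:upone}).

\item We prove the corresponding lower bounds, for small $\epsilon$, equal initial stepsizes, and a Lipschitz constant large enough relative to the parameters of the method. They are $\exp(\Omega(\sqrt m/\epsilon))$ for $2\le m\le n-2$, and $\Omega(n\epsilon^{-4})$ for $m=1$, $n\ge4$. Moreover, a non-increasing sequence $\epsilon_k\ge0$ is a lower bound for $\chi(x_k)$ on some problem \emph{if and only if} $\sum_k\epsilon_k/(k+1)<\infty$. The bound on the total number of iterations with $\chi(x_k)\ge\epsilon$ has no substitute at all, even for $m=1$ (Theorems~\ref{th:lowexp}--\ref{th:lowone} and Corollary~\ref{cor:iff}).

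\item We separate line search from coordinate direct search, although their known bounds on the first index with $\chi(x_k)<\epsilon$ are of the same order. For each $a<1$ there is a problem with $m=1$ on which the former needs $\bigO(\epsilon^{-4})$ iterations and the latter at least $\exp(\epsilon^{-a})-2$. We also show that a trial point on the bound, as used by Lucidi and Sciandrone~\cite{ls}, restores the order $n\epsilon^{-2}$ for all $m$ (Theorems~\ref{th:ds} and~\ref{th:fix}).
\end{itemize}

Our examples prescribe the iterates first and fit a function to them afterwards, as in~\cite{audet,cgt}. The new ingredient is a pair of variables that stay just off their bounds and take turns in carrying a large partial derivative.

\subsection{Notations}
We write $[l,u]$ for the feasible set, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\xi_+=\max\{\xi,0\}$. For $x\in[l,u]$ and $d\in\{\pm e_i\}$, let
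\[
R(x,d)=\sup\{t\ge0\colon x+td\in[l,u]\}.
\]
As in~\cite{bcll}, criticality is measured by
\[
\chi(x)=\max\{-\nabla f(x)^\top v\colon x+v\in[l,u],\ \|v\|\le1\}.
\]
Given the iterates $x_k$, we set
\[
j_\epsilon=\min\{k\colon\chi(x_k)<\epsilon\},\qquad K_\epsilon=\{k\colon\chi(x_k)\ge\epsilon\}.
\]

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:up} contains the convergence result and the upper bounds, and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:var} treats the two variants, and Section~\ref{sec:end} concludes.

\section{The algorithm}\label{sec:alg}
The method of~\cite{bcll} has parameters $\theta,\delta\in(0,1)$, $\gamma>0$ and $c\in(0,1]$. It is built on the following procedure.

\medskip
\noindent\textbf{Line search} at $y$, along coordinate $i$, with initial stepsize $\nu$.
\begin{enumerate}
\item Try $d=-e_i$ and then $d=e_i$. Accept the first $d$ such that $\nu\le R(y,d)$ and $f(y+\nu d)\le f(y)-\gamma\nu^2$, and set $\alpha=\nu$. If there is none, return $\alpha=0$.
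\item While $\alpha<R(y,d)$ and $\omega=\min\{\alpha/\delta,R(y,d)\}$ satisfies
\[
f(y+\omega d)\le f(y+\alpha d)-\gamma(\omega-\alpha)^2,
\]
replace $\alpha$ with $\omega$. Then return $d$ and $\alpha$.
\end{enumerate}

\noindent\textbf{Algorithm 1.} Choose $x_0\in[l,u]$ and tentative stepsizes $\tilde\alpha_0^i>0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Set $\Delta_k=\max_i\tilde\alpha_k^i$, $\nu_k^i=\max\{\tilde\alpha_k^i,c\Delta_k\}$ and $y_k^1=x_k$.
\item For $i=1,\dots,n$, obtain $d_k^i,\alpha_k^i$ from the line search at $y_k^i$ along coordinate $i$ with initial stepsize $\nu_k^i$, and set $y_k^{i+1}=y_k^i+\alpha_k^id_k^i$. Set $x_{k+1}=y_k^{n+1}$.
\item If some $\alpha_k^i$ is positive (\emph{successful} iteration), set $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\nu_k^i\}$ for all $i$. Otherwise set $\tilde\alpha_{k+1}^i=\theta\nu_k^i$ for all $i$.
\end{enumerate}

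The loop in the line search is the \emph{extrapolation} phase. It terminates if $f$ is bounded below on $[l,u]$.

\section{Convergence and worst-case complexity}\label{sec:up}

\subsection{Assumptions and preliminary results}
Let $\LS=\{x\in[l,u]\colon f(x)\le f(x_0)\}$. The following assumption, with constants $L,D,G>0$, is in force throughout.

\begin{assumption}\label{ass}
The function $f\colon\R^n\to\R$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on the convex hull of $\LS$. Moreover, $f\ge f(x_0)-D$ on $[l,u]$, and $\|\nabla f(x_0)\|\le G$.
\end{assumption}

The last inequality concerns only the starting point, so it does not restrict the problem. Let us define
\[
r_k=\|x_{k+1}-x_k\|,\qquad \rho_k=\max\{\Delta_k,r_k\}.
\]
Each of $\nu_k^i$, $\alpha_k^i$ and $\|y_k^i-x_k\|$ is at most $\rho_k$. The first lemma is a variant of \cite[Theorem~3]{bcll}.

\begin{lemma}\label{lem:sum}
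Let $\bar\gamma=\gamma\delta^2(1-\delta)^2$. Then
\[
\sum_{k=0}^\infty\rho_k^2\le E:=\frac1{1-\theta^2}\Bigl(\Delta_0^2+\frac{2D}{c^2\bar\gamma}\Bigr).
\]
\end{lemma}
\begin{proof}
A line search that returns $\alpha$ decreases $f$ by at least $\bar\gamma\alpha^2$. This is clear if $\alpha\in\{0,\nu\}$. Otherwise, the stepsize $\alpha'$ accepted just before $\alpha$ satisfies $\alpha'\ge\delta\alpha$, and it was itself reached by an accepted increment of at least $(1-\delta)\alpha'$. Hence $f(x_k)-f(x_{k+1})\ge\bar\gamma r_k^2$, and $\sum_kr_k^2\le D/\bar\gamma$.

At an unsuccessful iteration, $\Delta_{k+1}=\theta\Delta_k$. At a successful one, $r_k\ge c\Delta_k$, so $\Delta_{k+1}\le\rho_k\le r_k/c$. In both cases $\Delta_{k+1}^2\le\theta^2\Delta_k^2+r_k^2/c^2$. Summing gives $(1-\theta^2)\sum_k\Delta_k^2\le\Delta_0^2+D/(c^2\bar\gamma)$. The claim follows from $\rho_k^2\le\Delta_k^2+r_k^2$.
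\end{proof}

\begin{lemma}\label{lem:line}
Let $y\in\LS$, $d\in\{\pm e_i\}$, $g=-\nabla f(y)^\top d$ and $t>0$.
\begin{itemize}
\item[(i)] If $y+td\in[l,u]$ and $g>(\gamma+L)t$, then for all $0\le\alpha<\omega\le t$,
\[
f(y+\alpha d)-f(y+\omega d)\ge(g-Lt)(\omega-\alpha)\ge\gamma(\omega-\alpha)^2.
\]
\item[(ii)] If $y-td\in[l,u]$ and $f(y-td)\le f(y)$, then $g\le Lt$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $t^*\le t$ be the largest number such that the segment $[y,y+t^*d]$ lies in $\LS$. On this segment $-\nabla f^\top d\ge g-Lt>\gamma t$. In particular, $f$ is still decreasing at $y+t^*d$, so $t^*=t$. Integration gives the claim.

(ii) Both $y$ and $y-td$ lie in $\LS$. By the mean value theorem, $-\nabla f^\top d\le0$ at some point between them, and the Lipschitz condition gives $g\le Lt$.
\end{proof}

We now single out the variables whose partial derivative is large compared with the stepsizes. Let
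\[
c_1=\frac{\gamma+L}{\delta}+L,\qquad A_k=\{i\colon|\nabla_if(x_k)|>c_1\rho_k\}.
\]
For $i\in A_k$, let $R_k^i=R(x_k,-\sign(\nabla_if(x_k))e_i)$ be the distance to the bound in the descent direction.

\begin{proposition}\label{prop:snap}
If $i\in A_k$, then $R_k^i\le\rho_k$; in particular, the $i$th variable is bounded. Moreover,
\begin{itemize}
\item[(a)] if $\nu_k^i>R_k^i$, the variable does not move at iteration $k$;
\item[(b)] if $\nu_k^i\le R_k^i$, it moves onto the bound in the descent direction, and
\begin{equation}\label{eq:drop}
f(y_k^i)-f(y_k^{i+1})\ge R_k^i\bigl(|\nabla_if(x_k)|-c_1\rho_k\bigr).
\end{equation}
\end{itemize}
Furthermore, for all $k$,
\begin{equation}\label{eq:chi}
\chi(x_k)\le\sqrt n\,c_1\rho_k+\sum_{i\in A_k}R_k^i\bigl(|\nabla_if(x_k)|-c_1\rho_k\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Let $d=-\sign(\nabla_if(x_k))e_i$, $R=R_k^i=R(y_k^i,d)$ and $g=-\nabla f(y_k^i)^\top d$. Then
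\begin{equation}\label{eq:g}
g\ge|\nabla_if(x_k)|-L\rho_k>(\gamma+L)\rho_k/\delta.
\end{equation}
By Lemma~\ref{lem:line}(ii), the direction $-d$ is not accepted. If $\nu_k^i>R$, then $d$ is not accepted either, and $R<\rho_k$. This proves (a).

If $\nu_k^i\le R$, apply Lemma~\ref{lem:line}(i) with $t=\min\{R,\rho_k/\delta\}\ge\nu_k^i$. It shows that $d$ is accepted. The returned stepsize satisfies $\alpha\le\rho_k$. If $\alpha<R$, the next trial $\min\{\alpha/\delta,R\}\le t$ would also have been accepted. Hence $R=\alpha\le\rho_k$ and $t=R$. The decrease is at least $R(g-LR)$, which gives~\eqref{eq:drop} because $c_1\ge2L$.

Finally, let $x_k+v$ be feasible with $\|v\|\le1$. For $i\notin A_k$ we have $-\nabla_if(x_k)v_i\le c_1\rho_k|v_i|$. For $i\in A_k$, either $-\nabla_if(x_k)v_i\le0$ or $|v_i|\le R_k^i$. So $-\nabla_if(x_k)v_i$ exceeds $c_1\rho_k|v_i|$ by at most the $i$th term of the sum in~\eqref{eq:chi}. Summing over $i$ proves~\eqref{eq:chi}.
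\end{proof}

Case (b) is the identification mechanism of \cite[Section~4]{bcll}, and~\eqref{eq:chi} plays the role of \cite[Proposition~8.2]{klt03}. Case (a) is the cause of the slow behavior in Section~\ref{sec:low}.

\subsection{Global convergence}
The convergence of the criticality measure does not require a gradient bound.

\begin{theorem}\label{th:conv}
The iterates of Algorithm~1 satisfy $\lim_{k\to\infty}\chi(x_k)=0$.
\end{theorem}
\begin{proof}
Let $E_k=\sum_{j\ge k}\rho_j^2$, so that $E_k\to0$. Suppose that the claim is false. By~\eqref{eq:chi}, there are $\eta>0$, an index $i$ and $d\in\{\pm e_i\}$ such that, for infinitely many $k$, the number $R=R(x_k,d)$ satisfies
\[
0<R\le\rho_k,\qquad -R\,\nabla f(x_k)^\top d\ge\eta.
\]
For such a $k$, let $k'\ge k$ be the first iteration with $\nu_{k'}^i\le R$ or $\alpha_{k'}^i>0$. It exists because $\Delta_j\to0$. We have $R(x_{k'},d)=R$, and $R<\rho_j$ for $k\le j<k'$. Hence $R\|x_{k'}-x_k\|\le E_k$. Also $R\rho_{k'}\le\rho_k\rho_{k'}\le E_k$. For large $k$ it follows that
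\[
R\bigl(-\nabla f(x_{k'})^\top d-c_1\rho_{k'}\bigr)\ge\eta-(L+c_1)E_k\ge\eta/2.
\]
Thus $i\in A_{k'}$ and $R_{k'}^i=R$. The choice of $k'$ excludes case (a) of Proposition~\ref{prop:snap}, so $f$ decreases by at least $\eta/2$ at iteration $k'$. This happens infinitely often, which contradicts the lower bound on $f$.
\end{proof}

\subsection{Worst-case complexity}
We use Hardy's inequality \cite[Theorem~326]{hlp}: every non-negative sequence $\{\xi_k\}$ satisfies
\[
\sum_{k\ge0}\Bigl(\frac{\xi_0+\dots+\xi_k}{k+1}\Bigr)^2\le4\sum_{k\ge0}\xi_k^2.
\]

\begin{theorem}\label{th:upexp}
Let $c_2=\sqrt n\,c_1+\sqrt m\,G$. For every integer $N\ge0$, the iterates of Algorithm~1 satisfy
\begin{equation}\label{eq:harm}
\sum_{k=N}^\infty\frac{\chi(x_k)}{k+1}\le c_2\sqrt{\frac{2E}{N+1}}+2\sqrt m\,LE.
\end{equation}
Consequently, for every $\epsilon>0$,
\[
j_\epsilon\le\Bigl\lceil\frac{2Ec_2^2}{\epsilon^2}\Bigr\rceil\exp\Bigl(1+\frac{2\sqrt m\,LE}{\epsilon}\Bigr).
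\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:snap}, the sum in~\eqref{eq:chi} has at most $m$ terms and is at most $\sqrt m\,\rho_k\|\nabla f(x_k)\|$. Since $\|\nabla f(x_k)\|\le G+L\|x_k-x_0\|$, we get
\[
\frac{\chi(x_k)}{k+1}\le c_2\frac{\rho_k}{k+1}+\sqrt m\,L\,\rho_k\,\frac{\rho_0+\dots+\rho_k}{k+1}.
\]
Sum over $k\ge N$ and apply the Cauchy--Schwarz inequality to both terms. Lemma~\ref{lem:sum}, Hardy's inequality and $\sum_{k\ge N}(k+1)^{-2}\le2/(N+1)$ give~\eqref{eq:harm}.

Now take $N+1=\lceil2Ec_2^2/\epsilon^2\rceil$. If $j_\epsilon\le N$, there is nothing to prove. Otherwise the left-hand side of~\eqref{eq:harm} is at least $\epsilon\ln((j_\epsilon+1)/(N+1))$, and the right-hand side is at most $\epsilon+2\sqrt m\,LE$.
\end{proof}

For $m=0$ this is the usual $\bigO(n\epsilon^{-2})$. For $m=1$ the bound can be made polynomial, because a variable with a large partial derivative cannot approach its bound gradually.

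\begin{theorem}\label{th:upone}
Let $m=1$ and $\epsilon>0$, and define
\[
\Gamma=\max\{G,c_1\sqrt E\},\qquad \Gamma_\epsilon=\Gamma+L\sqrt E+\frac{2\sqrt n\,c_1LE}{\epsilon}.
\]
Then Algorithm~1 satisfies
\[
j_\epsilon\le4E\max\{nc_1^2,\Gamma_\epsilon^2\}\,\epsilon^{-2}.
\]
In particular, $j_\epsilon=\bigO(n\epsilon^{-4})$ for $\epsilon\le1$.
\end{theorem}
\begin{proof}
Let $i$ be the index of the bounded variable and $g_k=\nabla_if(x_k)$. Call an iteration $k<j_\epsilon$ \emph{long} if $\sqrt n\,c_1\rho_k\ge\epsilon/2$, and \emph{short} otherwise. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:long}
\sum_{k\text{ long}}\rho_k\le\frac{2\sqrt n\,c_1E}{\epsilon}.
\end{equation}
By~\eqref{eq:chi}, every short iteration has $i\in A_k$ and $R_k^i|g_k|>\epsilon/2$. We claim that it also has $R_k^i\ge\epsilon/(2\Gamma_\epsilon)$.

This is clear if $|g_k|\le\Gamma$. Otherwise, let $k_0<k$ be the last index with $|g_{k_0}|\le\Gamma$, which exists since $|g_0|\le G$. Let $k_1$ be the first short iteration in $(k_0,k]$. From $r_{k_0}\le\sqrt E$ and~\eqref{eq:long} we get $|g_{k_1}|\le\Gamma_\epsilon$, and hence $R_{k_1}^i\ge\epsilon/(2\Gamma_\epsilon)$.

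For $k_1\le j\le k$ we have $|g_j|>c_1\sqrt E\ge c_1\rho_j$. So $i\in A_j$, and $g_{j+1}$ has the same sign as $g_j$. Proposition~\ref{prop:snap} then gives $R_{j+1}^i\in\{R_j^i,0\}$ for $k_1\le j<k$. Since $R_k^i>0$, we conclude that $R_k^i=R_{k_1}^i$, which proves the claim.

As $\rho_k\ge R_k^i$ at short iterations, every $k<j_\epsilon$ satisfies $\rho_k\ge\epsilon/(2\max\{\sqrt n\,c_1,\Gamma_\epsilon\})$. Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:low}
The idea of the examples is as follows. A variable at distance slightly less than the stepsize $h$ from its bound cannot move towards it. If its partial derivative is about $\epsilon/h$, it keeps $\chi$ above $\epsilon$. To build up such a derivative, the other variables must travel a distance of about $\epsilon/(Lh)$. This takes $\epsilon/(Lh^2)$ iterations, but it needs to decrease $f$ by only about $\gamma\epsilon/L$, whatever $h$ is. Hence about $LD/(\gamma\epsilon)$ geometrically decreasing values of $h$ can be afforded. To avoid case (b) of Proposition~\ref{prop:snap}, the large derivative is handed to a second variable before the first one becomes able to move.

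Let $\HH=\{\theta^k\Delta_0\colon k\in\mathbb Z\}$, and let $\beta$ be the largest positive integer power of $\theta$ with
\begin{equation}\label{eq:beta}
\beta\le\min\{1/2,\,1-\theta,\,1-\delta\}.
\end{equation}
In this section the parameters $\theta,\delta,\gamma,c,\Delta_0$ and the constants $D,G$ are arbitrary, and we assume that
\begin{equation}\label{eq:C}
\tilde\alpha_0^1=\dots=\tilde\alpha_0^n=\Delta_0,\qquad L\ge100\gamma/\beta^2.
\end{equation}
We put $\hat L=L/100$. We denote by $\PP(n,m)$ the set of problems, each with its starting point, that have feasible set $[0,\infty)^m\times\R^{n-m}$, satisfy Assumption~\ref{ass}, and have an $L$-Lipschitz gradient on all of $\R^n$. These problems satisfy Assumption~1 of~\cite{bcll}.

No extrapolation trial will be accepted in the runs that we describe. The tentative stepsizes therefore keep a common value in $\HH$, which we call \emph{the stepsize}. It changes only at unsuccessful iterations, where it is multiplied by $\theta$.

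\subsection{Preliminary constructions}
We first show that two free variables can impose a prescribed sequence of stepsizes. Let $h_0,h_1,\dots\in\HH$ satisfy $\beta h_j\le h_{j+1}\le h_j$. We call the sequence \emph{admissible} if it is finite, or if $\sum_jh_j=\infty$ and $\sum_jh_j^2<\infty$. Its \emph{staircase} is the sequence $p_0,p_0',p_1,p_1',\dots$ in $\R^2$, where
\[
s_j=h_0+\dots+h_{j-1},\qquad p_j=(s_j,s_j),\qquad p_j'=(s_{j+1},s_j).
\]

\begin{lemma}\label{lem:stair}
For every admissible sequence there is a function $\varphi\colon\R^2\to\R$ with a $(43\gamma/\beta^2)$-Lipschitz gradient such that
\[
\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\varphi\ge-4\gamma\sum_jh_j^2,
\]
and the following holds for every term $h_j$ and every $p\in\{p_j,p_j'\}$.
\begin{itemize}
\item[(i)] Let $\nu\in\HH$, $\nu\ge h_j$, and $d\in\{\pm e_1,\pm e_2\}$. Then $\varphi(p+\nu d)\le\varphi(p)-\gamma\nu^2$ if and only if $p+\nu d$ is the successor of $p$ in the staircase.
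\item[(ii)] If $p+h_jd$ is that successor, then $\varphi(p+(h_j/\delta)d)\ge\varphi(p+h_jd)$.
\end{itemize}
The same is true with any smaller power of $\theta$ in place of $\beta$.
\end{lemma}
\begin{proof}
We only use~\eqref{eq:beta}. Let $\tau=\beta/2$ and $\kappa=(1+\tau)\gamma$, so that $\gamma<\kappa\le5\gamma/4$ and $\kappa<\gamma/\theta^2$. Let $Z$ be the complement in $\R$ of the union of the intervals $(2s_j,2s_{j+1})$. Define
\begin{gather*}
\psi(\sigma)=2\kappa\int_0^\sigma\dist(\xi,Z)\,d\xi,\qquad \varphi_0(s,t)=\kappa(s-t)^2-\psi(s+t),\\
\varphi(p)=\varphi_0(p)-\kappa\sum_jh_j^2\Bigl(1-\frac{\|p-p_j'\|^2}{\tau^2h_j^2}\Bigr)_+^2 .
\end{gather*}
The $j$th term of the sum vanishes outside the open disc $W_j$ with center $p_j'$ and radius $\tau h_j$. We have $|s_{j'}-s_j|\ge h_j$ for $j'\ne j$, and $|s_{j'}-s_{j+1}|\ge\beta h_j$ for $j'\ne j+1$. So the discs are disjoint, the horizontal line through $p_j$ meets only $W_j$, and the vertical line through $p_j$ meets only $W_{j-1}$ (no disc if $j=0$).

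The gradient of $\varphi_0$ is $8\kappa$-Lipschitz, and that of $(1-\|\cdot\|^2)_+^2$ is $8$-Lipschitz. Hence $\nabla\varphi$ has Lipschitz constant at most $8\kappa+8\kappa/\tau^2\le43\gamma/\beta^2$. Clearly $\varphi$ and $\nabla\varphi$ vanish at the origin. The function $\psi$ increases by $\kappa h_j^2$ on each half of $[2s_j,2s_{j+1}]$. This gives $\varphi\ge-3\kappa\sum_jh_j^2\ge-4\gamma\sum_jh_j^2$, and
\[
\varphi(p_j)-\varphi(p_j')=\varphi(p_j')-\varphi(p_{j+1})=\kappa h_j^2>\gamma h_j^2.
\]
Thus the successor passes the test in (i).

Next, $\psi(2s_j+\xi)-\psi(2s_j)\le\kappa\xi^2$ for all $\xi$. Therefore
\begin{equation}\label{eq:cross}
\varphi\ge\varphi(p_j)\quad\text{on the two coordinate lines through $p_j$, outside the discs.}
\end{equation}

Let $p=p_j$. Distinct $\nu,h\in\HH$ satisfy $|\nu-h|\ge(1-\theta)h>\tau h$. So a trial point is either $p_j'$, or $p_{j-1}'$, or outside all discs. In the last two cases its value is at least $\varphi(p_j)$.

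Let $p=p_j'$. All four trial points are outside the discs. By~\eqref{eq:cross}, the horizontal ones have value at least $\varphi(p_j)>\varphi(p)$. The vertical ones have value at least $\varphi(p_{j+1})=\varphi(p)-\kappa h_j^2$, so they fail the test when $\nu\ge h_j/\theta$. The only remaining point other than the successor is $p-h_je_2$, where $\varphi=\varphi(p_j)+4\kappa h_j^2$. This proves (i).

Since $1/\delta-1>\tau$, the points $p_j+(h_j/\delta)e_1$ and $p_j'+(h_j/\delta)e_2$ are outside the discs. Then (ii) follows from~\eqref{eq:cross}.
\end{proof}

Consequently, two consecutive line searches on $\varphi$ started at $p_j$ both fail if the stepsize exceeds $h_j$. If it equals $h_j$, they lead to $p_{j+1}$ and reject both extrapolations.

We switch partial derivatives on and off with the function $\pi$ equal to $0$ for $\xi\le0$, to $3\xi^2-2\xi^3$ on $[0,1]$, and to $1$ for $\xi\ge1$. It satisfies $|\pi'|\le3/2$, and $|\pi''|\le6$ where $\pi''$ exists. We always write $\sigma=s+t$, where $s,t$ are the two staircase variables.

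\begin{lemma}\label{lem:load}
Let $a>0$, and let $\zeta$ be an affine function with $\|\nabla\zeta\|=1$. Let $w\colon\R\to[0,1]$ be $C^1$ and piecewise $C^2$, with $|w'|\le3/(2a)$ and $|w''|\le6/a^2$. Then $\hat La^2w(\sigma)\tanh(\zeta/a)$ has an $18\hat L$-Lipschitz gradient.
\end{lemma}
\begin{proof}
We have $\|\nabla\sigma\|=\sqrt2$, and $\tanh$ and its first two derivatives are bounded by $1$ in absolute value. So the Hessian has norm at most $\hat L(12+3\sqrt2+1)$ wherever it exists.
\end{proof}

\subsection{Exponential complexity}
Let us define
\begin{gather*}
\bar h=\min\Bigl\{\Delta_0,\frac12,\frac G{8\gamma},\sqrt{\frac D{80\gamma}}\Bigr\},\qquad
\bar\eta=\frac14\min\{D,\beta\theta\bar hG\},\\
\Lambda_m=\frac{\beta^2\sqrt m\,LD}{4000\,\gamma}.
\end{gather*}
Note that $\bar\eta$ does not depend on $n$ or $m$. The next proposition contains the main construction.

\begin{proposition}\label{prop:main}
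Assume~\eqref{eq:C} and $1\le m\le n-2$. Let $\eta_0,\eta_1,\dots\in[0,\bar\eta]$ satisfy $\sum_q\eta_q\le\Lambda_m$. If $m=1$, assume also that $\eta_q=0$ for odd $q$. Then there is a problem in $\PP(n,m)$ on which Algorithm~1 behaves as follows:
\begin{itemize}
\item[(i)] $\chi(x_k)\ge\min\{\eta_0,\dots,\eta_{q+1}\}$ whenever $k+1<2^{q+1}$;
\item[(ii)] for every $q\ge2$, at least $2^{q-2}$ iterates satisfy $\chi(x_k)\ge\eta_q$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: the problem.}
Let $z=(x_1,\dots,x_m)$ and $(s,t)=(x_{m+1},x_{m+2})$. If $m\ge2$, let $I_0,I_1\subset\{1,\dots,m\}$ be disjoint sets of size $\mu=\lfloor m/2\rfloor$. If $m=1$, let $I_0=\{1\}$, $I_1=\emptyset$ and $\mu=1$. In both cases $\sqrt\mu\ge\sqrt m/2$. For any integer $q$, write $I_q$ for $I_{q\bmod2}$.

Let $H_0\in\HH$ satisfy $\theta\bar h<\sqrt m\,H_0\le\bar h$. Define
\[
H_q=\beta^qH_0\quad(q\ge0),\qquad b_q=\frac{H_{q+1}}{1-\beta^2}\quad(q\ge-1).
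\]
By~\eqref{eq:beta}, the number $1-\beta^2$ exceeds each of $\theta$, $\delta$ and $\beta$. Hence, for $q\ge0$,
\begin{equation}\label{eq:b}
b_{q+1}<b_q<H_q<b_{q-1}<\min\Bigl\{\frac{H_q}\theta,\frac{H_q}\delta\Bigr\},\qquad b_{q-1}-H_q=b_{q+1}.
\end{equation}
For $q\ge0$, set
\[
a_q=\frac{\eta_q}{\hat L\sqrt\mu\,b_q},\qquad T_q=\Bigl\lceil\frac{\max\{H_0,a_q,a_{q+1}\}}{H_q}\Bigr\rceil\ge2^q.
\]
Let $\{h_j\}$ consist of $T_0$ copies of $H_0$, then $T_1$ copies of $H_1$, and so on. Its sum diverges, because $T_qH_q\ge H_0$. Since $b_q\ge b_{q+1}\ge\beta^2H_q$,
\begin{equation}\label{eq:cost}
\begin{split}
\sum_jh_j^2&\le\sum_q(H_q+H_0+a_q+a_{q+1})H_q\\
&\le4H_0^2+\frac{2\Lambda_m}{\hat L\beta^2\sqrt\mu}\le4\bar h^2+\frac D{10\gamma}.
\end{split}
\end{equation}
So the sequence is admissible. Let $\varphi$ be given by Lemma~\ref{lem:stair}. Put $S_0=0$, $S_{q+1}=S_q+2T_qH_q$, $\pi_{-1}\equiv1$ and, for $q\ge0$,
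\begin{equation}\label{eq:pi}
\pi_q(\sigma)=\pi\Bigl(\frac{\sigma-S_q}{T_qH_q}\Bigr),\qquad w_q=\pi_{q-1}-\pi_q.
\end{equation}
Thus $\pi_q$ rises from $0$ to $1$ on the first half of $[S_q,S_{q+1}]$. The functions $w_q$ are non-negative and sum to $1$, and on $[S_q,S_{q+1}]$ only $w_q$ and $w_{q+1}$ can be nonzero. Define
\[
\zeta_q=\frac1{\sqrt\mu}\sum_{i\in I_q}(z_i-b_q),\qquad B_q(x)=\hat La_q^2\,w_q(\sigma)\tanh(\zeta_q/a_q),
\]
with $B_q=0$ if $\eta_q=0$. The objective is
\[
f=F+\sum_{q\ge0}B_q,\qquad F(x)=\varphi(s,t)+\gamma(1-\beta^2)\|z\|^2.
\]
At the starting point, the variables in $I_0$ equal $b_0$, those in $I_1$ equal $b_{-1}$, and all others are zero. There $\|z\|\le2\sqrt m\,H_0\le2\bar h\le1$.

\smallskip
\emph{Step 2: the problem belongs to $\PP(n,m)$.}
The function $w_q$ varies only on at most two disjoint intervals, of lengths $T_{q-1}H_{q-1}$ and $T_qH_q$, each at least $a_q$. So Lemma~\ref{lem:load} applies to $B_q$. The sum of the $B_q$ is locally finite, with at most two nonzero terms at each point. Hence $\nabla f$ has Lipschitz constant at most $43\gamma/\beta^2+2\gamma+36\hat L\le L$.

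On the feasible set $\zeta_q\ge-\sqrt\mu\,b_q$, so $B_q\ge-w_q\eta_q$. Using~\eqref{eq:cost}, we get
\[
f(x_0)-\inf_{[l,u]}f\le4\gamma\bar h^2+4\gamma\Bigl(4\bar h^2+\frac D{10\gamma}\Bigr)+\bar\eta\le\frac D4+\frac{2D}5+\frac D4\le D.
\]
At $\sigma=0$ we have $w_0=1$ and $w_q'=0$ for all $q$. Therefore
\[
\|\nabla f(x_0)\|\le4\gamma\bar h+\hat La_0\le\frac G2+\frac{2\bar\eta}{\beta\theta\bar h}\le G.
\]

\smallskip
\emph{Step 3: the run on $F$.}
We show by induction that the run splits into stages $q=0,1,\dots$. Stage $q$ starts with $s=t=S_q/2$, with the variables in $I_{q-1}$ equal to $b_{q-1}$, and with those in $I_q$ equal to $b_q$. Its initial stepsize is $H_{q-1}$, or $\Delta_0\ge H_0$ if $q=0$.

An increase of a component of $z$ is never accepted, nor is a move of a variable on which $F$ does not depend. While the stepsize exceeds $H_q$, it is at least $H_q/\theta$. Then no component of $z$ can decrease, by~\eqref{eq:b}, and $s,t$ do not move, by Lemma~\ref{lem:stair}. These iterations are unsuccessful, so the stepsize reaches $H_q$.

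At that iteration each variable in $I_{q-1}=I_{q+1}$ moves from $b_{q-1}$ to $b_{q+1}$, because this decreases $F$ by
\[
\gamma(1-\beta^2)(b_{q-1}^2-b_{q+1}^2)=\gamma(1+\beta^2)H_q^2>\gamma H_q^2.
\]
By~\eqref{eq:b}, the extrapolation then tries the bound $0$. This would decrease $F$ by $\gamma(1-\beta^2)b_{q+1}^2<\gamma b_{q+1}^2$, so it is rejected. All components of $z$ are now below $H_q$, and they stay fixed for the rest of the stage. The pair $(s,t)$ follows the staircase for $T_q$ successful iterations, including the present one. This leads to the initial state of stage $q+1$.

\smallskip
\emph{Step 4: the run on $f$ is the same.}
Every test compares a trial point with the last accepted point. It therefore suffices to show that $\sum_{q'}B_{q'}$ is non-negative at all trial points of the run on $F$, and zero at $x_0$ and at all accepted points.

Consider stage $q$. If $q\ge1$, all its trial points have $\sigma\ge S_q-H_{q-1}$. There $\pi_{q-1}=1$, so $B_{q'}=0$ for $q'<q$. Now let $q'\ge q$. At every trial point the variables in $I_q$ are at least $b_q$. Those in $I_{q+1}$ are at least $b_{q+1}$, except in the rejected extrapolations to the bound. These exceptions occur at $\sigma=S_q$, where $w_{q'}=0$ for $q'>q$. Since $b_{q'}$ decreases with $q'$, we get $B_{q'}\ge0$ in all cases.

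At the initial and accepted points of the stage we have $S_q\le\sigma\le S_{q+1}$, so only $B_q$ and $B_{q+1}$ matter. At these points $\zeta_q=0$, and either $\sigma=S_q$ or $\zeta_{q+1}=0$. Hence both terms vanish.

\smallskip
\emph{Step 5: criticality.}
Let $x_k$ be an iterate of stage $q$. The displacement that sets $z$ to zero is feasible and has norm at most $1$. As just seen, $\zeta_q=0$ at $x_k$, and either $w_{q+1}=0$ or $\zeta_{q+1}=0$. Since $\hat La_q\sqrt\mu\,b_q=\eta_q$ and the contribution of $F$ is non-negative,
\[
\chi(x_k)\ge\sum_{i=1}^mz_i\nabla_if(x_k)\ge w_q(\sigma)\eta_q+w_{q+1}(\sigma)\eta_{q+1}\ge\min\{\eta_q,\eta_{q+1}\}.
\]
The iterations of stage $q$ have $k\ge T_0+\dots+T_{q-1}\ge2^q-1$, which proves (i). Moreover, at least $\lfloor T_{q-1}/2\rfloor\ge2^{q-2}$ iterates of stage $q-1$ have $\sigma$ in the second half of $[S_{q-1},S_q]$, where $w_q=1$. This proves (ii).
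\end{proof}

We can now state a converse of Theorem~\ref{th:upexp}.

\begin{theorem}\label{th:lowexp}
Assume~\eqref{eq:C} and $2\le m\le n-2$. Let $\bar\eta\ge\epsilon_0\ge\epsilon_1\ge\dots\ge0$ satisfy $\sum_k\epsilon_k/(k+1)\le\Lambda_m/2$. Then there is a problem in $\PP(n,m)$ on which Algorithm~1 has $\chi(x_k)\ge\epsilon_k$ for all $k$. In particular, for every $\epsilon\in(0,\bar\eta]$ there is a problem in $\PP(n,m)$ with
\[
j_\epsilon\ge\Bigl\lfloor\exp\Bigl(\frac{\beta^2}{8000}\,\frac{\sqrt m\,LD}{\gamma\epsilon}-1\Bigr)\Bigr\rfloor.
\]
\end{theorem}
\begin{proof}
Let $\eta_0=\epsilon_0$ and $\eta_{q+1}=\epsilon_{2^q-1}$. For $q\ge1$, the terms $\epsilon_k/(k+1)$ with $2^{q-1}<k+1\le2^q$ add up to at least $\eta_{q+1}/2$. Hence
\begin{equation}\label{eq:cond}
\sum_q\eta_q\le2\sum_k\frac{\epsilon_k}{k+1},
\end{equation}
and Proposition~\ref{prop:main} applies. For $2^q\le k+1<2^{q+1}$ it gives $\chi(x_k)\ge\epsilon_{2^q-1}\ge\epsilon_k$.

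For the last claim, let $J$ be the stated lower bound; we may assume $J\ge1$. Take $\epsilon_k=\epsilon$ for $k<J$ and $\epsilon_k=0$ afterwards. Then $\sum_k\epsilon_k/(k+1)\le\epsilon(1+\ln J)\le\Lambda_m/2$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix the parameters of Algorithm~1, with equal initial stepsizes, and let $\{\epsilon_k\}$ be non-negative and non-increasing. The following are equivalent:
\begin{itemize}
\item[(i)] $\chi(x_k)\ge\epsilon_k$ for all $k$, on some problem that satisfies Assumption~\ref{ass} for some $L,D,G$;
\item[(ii)] $\sum_k\epsilon_k/(k+1)<\infty$.
\end{itemize}
When they hold, one can take $n=4$ and $m=2$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:upexp} shows that (i) implies (ii). For the converse, apply Theorem~\ref{th:lowexp} with $L=100\gamma/\beta^2$ and with $D,G$ sufficiently large.
\end{proof}

For example, there is a single problem in four variables on which $\chi(x_k)\ge1/\ln^2(k+2)$ for every $k$.

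\begin{remark}
The exponential bound also holds on compact boxes. For a fixed $\epsilon$, replace the infinite bounds with finite ones at distance more than $1$ from all points tried in the first $j_\epsilon$ iterations. Those iterations and their values of $\chi$ do not change. The gradient is then bounded on the box, but no bound on $j_\epsilon$ can be polynomial in $n,L,D,G$ and $1/\epsilon$ alone.
\end{remark}

By Theorem~\ref{th:conv}, the set $K_\epsilon$ is always finite. The next result shows that its size obeys no general bound.

\begin{theorem}\label{th:total}
Assume~\eqref{eq:C}, and let $N\colon(0,\infty)\to(0,\infty)$ be any non-increasing function. There is a problem in $\PP(3,1)$ on which Algorithm~1 has $|K_\epsilon|\ge N(\epsilon)$ for all $0<\epsilon\le\hat\eta:=\min\{\bar\eta,\Lambda_1/2\}$.
\end{theorem}
\begin{proof}
Choose even integers $2\le q_0<q_1<\dots$ with $2^{q_j-2}\ge N(2^{-j-1}\hat\eta)$. Apply Proposition~\ref{prop:main} with $\eta_{q_j}=2^{-j}\hat\eta$ and all other $\eta_q$ equal to zero. If $2^{-j-1}\hat\eta<\epsilon\le2^{-j}\hat\eta$, part (ii) gives $|K_\epsilon|\ge2^{q_j-2}\ge N(\epsilon)$.
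\end{proof}

\subsection{One bounded variable}
We now show that Theorem~\ref{th:upone} is sharp. In the example, the free variables first keep $\chi$ above $\epsilon$ while the partial derivative of the bounded variable grows. The bounded variable then takes over.

\begin{theorem}\label{th:lowone}
Assume~\eqref{eq:C}. There is $\bar\epsilon>0$, independent of $n$, such that for all $n\ge4$ and $\epsilon\in(0,\bar\epsilon]$, Algorithm~1 has
\[
j_\epsilon\ge\frac{\theta^4}{2^{24}}\,\frac{n\hat L^4D^3}{\gamma^3\epsilon^4}
\]
on some problem in $\PP(n,1)$.
\end{theorem}
\begin{proof}
Let $h$ be the smallest element of $\HH$ with $\hat L\sqrt{n-3}\,h\ge2\epsilon$. Then $\sqrt n\,h\le4\epsilon/(\theta\hat L)$. Define
\[
T=\Bigl\lfloor\frac D{32\gamma h^2}\Bigr\rfloor,\qquad a=Th,\qquad b=\frac{2\epsilon}{\hat La}.
\]
For small $\epsilon$, uniformly in $n$, we have $h\le\min\{\Delta_0,1\}$ and
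\begin{equation}\label{eq:ab}
a\ge\frac D{64\gamma h}\ge\sqrt n\,h,\qquad b\le\frac{128\gamma\epsilon h}{\hat LD}<h.
\end{equation}
Let $h'$ be the smallest element of $\HH$ larger than $b$, so that $h'\le\min\{h,b/\theta\}$. Let $T'=\lfloor D/(32\gamma h'^2)\rfloor$. Consider the finite admissible sequence made of $T$ copies of $h$, the elements of $\HH\cap(h',h)$ in decreasing order, and $T'$ copies of $h'$. Let $\varphi$ be given by Lemma~\ref{lem:stair}.

Write $z=x_1$, $(s,t)=(x_2,x_3)$ and $P(\xi)=\xi(1-\xi^2)_+^2$. Start from $x_0=be_1$, with
\[
f(x)=\varphi(s,t)+\hat La^2\pi\Bigl(\frac\sigma a\Bigr)\tanh\frac{z-b}a+\hat Lh^2\Bigl(1-\pi\Bigl(\frac\sigma a\Bigr)\Bigr)\sum_{i=4}^nP\Bigl(\frac{x_i}h\Bigr).
\]
Lemma~\ref{lem:load} applies to the second term. We have $|P|\le1$, $|P'|\le1$, $|P''|\le8$ and $\sqrt n\,h\le a$. So the Hessian of the third term has norm at most $\hat L(12+3\sqrt2+8)\le25\hat L$. Thus $\nabla f$ has Lipschitz constant at most $43\gamma/\beta^2+43\hat L\le L$. For small $\epsilon$ we also have $\|\nabla f(x_0)\|\le2\epsilon/\theta\le G$ and
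\[
f(x_0)-\inf_{[l,u]}f\le\frac D4+\frac{4\gamma h^2}{1-\theta^2}+2\epsilon+\hat Lnh^2\le D.
\]
Hence the problem belongs to $\PP(n,1)$.

We claim that $z=b$ and $x_4=\dots=x_n=0$ until $(s,t)$ has traversed the whole staircase. While these equalities hold, the last two terms of $f$ vanish for all $(s,t)$, so $(s,t)$ behaves as in Lemma~\ref{lem:stair}. The stepsize is at least $h'>b$, so $z$ cannot decrease. Increasing $z$ does not decrease $f$. For $i\ge4$, a step of length $\nu\ge h$ leaves $f$ unchanged, because $P(\pm\nu/h)=0$. A stepsize below $h$ occurs only when $\sigma\ge2Th=2a$, where $f$ does not depend on $x_i$. This proves the claim.

At each of these iterates, the displacement $-be_1$ gives $\chi\ge2\epsilon\,\pi(\sigma/a)$. The unit vector along $-(e_4+\dots+e_n)$ gives $\chi\ge2\epsilon(1-\pi(\sigma/a))$. So $\chi\ge\epsilon$ throughout, and
\[
j_\epsilon\ge T'\ge\frac{\theta^2D}{64\gamma b^2}.
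\]
Finally, \eqref{eq:ab} gives $b\le512\gamma\epsilon^2/(\theta\hat L^2D\sqrt n)$, and the result follows.
\end{proof}

\begin{remark}
Suppose that~\eqref{eq:C} holds and $D\ge\gamma\Delta_0^2$. Then $E$ and $c_1$ agree with $D/\gamma$ and $L$ up to factors depending only on $\theta,\delta,c$. Up to such factors, and as $\epsilon\to0$, the exponents in Theorems~\ref{th:upexp} and~\ref{th:lowexp} are both $\sqrt m\,LD/(\gamma\epsilon)$. Likewise, the bounds in Theorems~\ref{th:upone} and~\ref{th:lowone} are both $nL^4D^3/(\gamma^3\epsilon^4)$. The lower bounds also apply to function evaluations, since every iteration in the examples evaluates $f$.
\end{remark}

\section{The role of the line search}\label{sec:var}

\subsection{Removing the extrapolation}
By \emph{coordinate direct search} we mean the following method, of the type studied in~\cite{grvz,klt03}. If some feasible point $x_k\pm\Delta_ke_i$ has value at most $f(x_k)-\gamma\Delta_k^2$, then $x_{k+1}$ is any such point, and $\Delta_{k+1}$ is either $\Delta_k$ or $\Delta_k/\theta$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. For this method, one bounded variable already rules out a polynomial bound.

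\begin{theorem}\label{th:ds}
Fix $\theta,\gamma,\Delta_0$. Let $\{\epsilon_k\}$ be non-negative and non-increasing, with $\sum_k\epsilon_k/(k+1)<\infty$. There is a problem with $n=3$ and $m=1$, satisfying Assumption~\ref{ass} for some $L,D,G$, on which every run of coordinate direct search has $\chi(x_k)\ge\epsilon_k$ for all $k$.
\end{theorem}
\begin{proof}
Take a power $\beta$ of $\theta$ that satisfies~\eqref{eq:beta} (with $\delta=1/2$, say) and also $\beta<1-\theta$ and $\beta<\theta(1-\beta)$. Choose $H_0\in\HH$ with $H_0\le\min\{\theta\Delta_0,\theta^2\}$. Let $H_q=\beta^qH_0$, and let $b_q=H_{q+1}/(\theta(1-\beta))$ for $q\ge-1$. Then
\begin{equation}\label{eq:bds}
b_q<H_q,\qquad H_q/\theta<b_{q-1}<H_q/\theta^2\le1,\qquad b_{q-1}-H_q/\theta=b_q.
\end{equation}
Put $\lambda_q=\epsilon_{2^q-1}/b_q$ and $T_q=\lceil(1+\lambda_{q+1})/H_q\rceil\ge2^q$. As in~\eqref{eq:cond}, $\sum_q\epsilon_{2^q-1}$ is finite. Hence so are $\sum_q\lambda_{q+1}H_q$ and $\sum_qT_qH_q^2$. Let $\varphi$ correspond to the admissible sequence made of $T_q$ copies of each $H_q$, and define $S_q$ and $\pi_q$ as in~\eqref{eq:pi}. On $[0,1]\times\R^2$, starting from $(b_{-1},0,0)$, consider
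\[
f(z,s,t)=\varphi(s,t)+(2\gamma+\lambda_0)z+\sum_{q\ge0}\lambda_{q+1}\pi_q(\sigma)(z-b_q).
\]
The gradient is Lipschitz on the feasible set, because the $\pi_q$ vary on disjoint intervals of lengths $T_qH_q\ge1+\lambda_{q+1}$. The function is bounded below there, because $\sum_q\lambda_{q+1}b_q<\infty$.

We claim that the run splits into stages. Stage $q$ starts at $(b_{q-1},S_q/2,S_q/2)$ with a stepsize of at least $H_q/\theta$. Its first successful iteration moves $z$ to $b_q$, with stepsize $H_q/\theta$. Its other successful iterations are $2T_q$ moves along the staircase, with stepsize $H_q$.

We argue by induction on the iterations. For $q\ge1$, all stepsizes of stage $q$ are at most $H_{q-1}/\theta\le1\le T_{q-1}H_{q-1}$. So $\pi_{q'}=1$ for $q'<q$ at all trial points. The terms with $q'\ge q$ are non-negative when $z\ge b_q$, and they vanish at all the claimed iterates of the stage. Hence the trial moves of $(s,t)$ are accepted or rejected as in Lemma~\ref{lem:stair}(i). Since $\partial f/\partial z\ge2\gamma$, a move of $z$ passes the test exactly when it is a feasible decrease. By~\eqref{eq:bds}, such a move first becomes available at stepsize $H_q/\theta$, when no other move passes the test. It is not available again at any stepsize of at least $H_q$. This proves the claim.

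In stage $q$ we have $k\ge2^q-1$, $z\ge b_q$ and $\partial f/\partial z\ge\lambda_q$. Therefore $\chi(x_k)\ge\lambda_qb_q=\epsilon_{2^q-1}\ge\epsilon_k$.
\end{proof}

For $0<a<1$, take $\epsilon_k=(\ln(k+2))^{-1/a}$. On the resulting problem, coordinate direct search has $j_\epsilon\ge\exp(\epsilon^{-a})-2$ for all $\epsilon>0$. On the same problem, Algorithm~1 has $j_\epsilon=\bigO(\epsilon^{-4})$ by Theorem~\ref{th:upone}.

\subsection{Testing nearby bounds}
The line search of Lucidi and Sciandrone~\cite{ls} shortens an infeasible first trial step instead of discarding it. We add this idea to Algorithm~1 as follows. If the line search at $y=y_k^i$ returns $\alpha_k^i=0$, try each $d\in\{-e_i,e_i\}$ with $0<R(y,d)<\nu_k^i$. Set $y_k^{i+1}=y+R(y,d)d$ for the first $d$, if any, such that
\[
f(y+R(y,d)d)\le f(y)-\gamma R(y,d)^2.
\]
We keep $\alpha_k^i=0$, so this move affects neither the success of the iteration nor the stepsize update. Each new evaluation replaces an infeasible trial.

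\begin{theorem}\label{th:fix}
Under Assumption~\ref{ass}, for every $m$ and every $\epsilon>0$, the modified algorithm satisfies
\[
j_\epsilon\le|K_\epsilon|\le\frac{4nc_1^2E}{\epsilon^2}+\frac{2D}\epsilon.
\]
\end{theorem}
\begin{proof}
The new moves satisfy the sufficient decrease condition, so the proof of Lemma~\ref{lem:sum} is unchanged. So are the proofs of~\eqref{eq:chi}, of~\eqref{eq:g} and of case (b) of Proposition~\ref{prop:snap}.

Let $i\in A_k$ and $0<R_k^i<\nu_k^i$. By~\eqref{eq:g} and Lemma~\ref{lem:line}(ii), no move in the ascent direction is accepted. By Lemma~\ref{lem:line}(i) with $t=R_k^i$, the move to the bound in the descent direction is accepted and satisfies~\eqref{eq:drop}. Since~\eqref{eq:drop} is trivial for $R_k^i=0$, it now holds for all $i\in A_k$. Then~\eqref{eq:chi} yields
\[
\chi(x_k)\le\sqrt n\,c_1\rho_k+f(x_k)-f(x_{k+1}).
\]
For $k\in K_\epsilon$, either $\sqrt n\,c_1\rho_k\ge\epsilon/2$ or $f(x_k)-f(x_{k+1})\ge\epsilon/2$. The first case occurs at most $4nc_1^2E/\epsilon^2$ times, and the second at most $2D/\epsilon$ times.
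\end{proof}

\section{Conclusions}\label{sec:end}
The gradient bound assumed in~\cite{bcll} can be removed from the convergence result, but not from the complexity results. Without it, and under condition~\eqref{eq:C}, the worst-case number of iterations of Algorithm~1 is of order $n\epsilon^{-4}$ when $m=1$ and $n\ge4$. When $2\le m\le n-2$, its logarithm is of order $\sqrt m/\epsilon$ as $\epsilon\to0$. Extrapolation therefore gives a superpolynomial advantage over coordinate direct search when one variable is bounded, but it does not prevent exponential complexity when two are. Evaluating $f$ on nearby bounds does prevent it.

Two questions remain open. Our objectives are nonconvex and designed for the purpose, and we do not know which rates occur for structured classes such as nonconvex quadratics on unbounded boxes. We also do not know whether Algorithm~1 can have exponential complexity in fewer than four variables.

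\end{document}
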